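# Doubly Exponential Convergence in Subanalytic Constrained Interpolation without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex subset of a Hilbert space $X$, let $A:X\to\mathbb R^m$ be bounded and linear, and let $K:=C\cap A^{-1}(b)\neq\emptyset$. The dual approach of Deutsch, Li, and Ward seeks $P_K(x)$ in the form $P_C(x+A^*y)$, but the equation for $y$ may be degenerate or have no solution. We show that neither defect prevents rapid convergence, provided the dual function is globally subanalytic. This hypothesis holds for all semialgebraic sets in finite dimensions, and for univariate shape-preserving interpolation with piecewise analytic data. Under it, a single derivative-free algorithm finds $P_K(x)$ to within $\varepsilon$ using $O(\log\log(1/\varepsilon))$ best approximations from $C$, in exact arithmetic and with a constant depending on the problem. A second algorithm reduces the interpolation residual to $\varepsilon$ using $O((\log\log(1/\varepsilon))^m)$ best approximations, uniformly over any globally subanalytic family of normalized problems. We also prove that the first estimate is of optimal order among deterministic dual methods, and that for general convex sets no such method is always faster than linear.

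## 1. INTRODUCTION

Let $C$ be a closed convex subset of a real Hilbert space $X$, let $A:X\to\mathbb R^m$ be a bounded linear operator, and let $b\in A(C)$. The constrained interpolation problem asks for the best approximation $P_K(x)$ to a given $x\in X$ from
$$K:=C\cap A^{-1}(b).$$
After scaling $A$ and $b$, we assume throughout that $\|A\|\le1$. For $y\in\mathbb R^m$ put
$$u(y):=P_C(x+A^*y),\qquad F(y):=Au(y)-b,\qquad \Phi(y):=\langle y,F(y)\rangle-\tfrac12\|u(y)-x\|^2 .$$
We call $\Phi$ the *dual function*.

Deutsch, Li, and Ward [5] showed that $P_K(x)=u(y)$ precisely when $y$ solves the *dual equation* $F(y)=0$, and that this equation is solvable for all $x$ precisely when $\{C,A^{-1}(b)\}$ has the strong property CHIP. For polyhedral $C$ they obtained a linearly convergent descent method. When the equation is unsolvable, their theory replaces $C$ by an extremal subset $C_b$, which has to be found first.

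The purpose of this paper is to determine how quickly $P_K(x)$ can be computed from values of $u$ when no constraint qualification is assumed and $C_b$ is unknown. Call the problem *tame* if $\Phi$ is globally subanalytic. This is a condition on the kind of functions that describe the problem. It is independent of $b$, and so places no restriction on the position of $b$ in $A(C)$. We prove the following.

1. One algorithm produces iterates $y_k$ with $u(y_k)\to P_K(x)$ for every problem. For every tame problem, the work per iterate is bounded and
$$\|u(y_k)-P_K(x)\|\le\gamma\lambda^{2^k},\qquad 0<\lambda<1$$
(Theorem 3.7). The constants and the bound on the work depend on the problem. The dual equation need not have a solution.

2. For a tame *family* of problems with $d(x,K)\le1$, a second algorithm finds $y$ with $|F(y)|\le\varepsilon$ from at most $c(\log\log(1/\varepsilon))^m$ values of $u$, where $c$ depends only on the family (Theorem 4.5). For shape-preserving spline interpolation of fixed order with $m$ conditions, $c$ is independent of the knots and the data.

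3. No deterministic method that samples $u$ attains a fixed order of convergence greater than one, per sample, on all tame problems. Without tameness, none is always faster than linear (Theorem 6.1).

The first result comes from a theorem on tame monotone equations. That theorem gives the same rate for every semidefinite program having a Karush–Kuhn–Tucker point, without strict complementarity or nondegeneracy (Corollary 5.3).

Superlinear convergence of Newton's method for the dual equation was established for shape-preserving interpolation in [7, 8] and for the nearest correlation matrix in [17], where the generalized Jacobians at the solution are nonsingular. For general equations, an error bound can replace nonsingularity [21, 4]. Degenerate polyhedral problems are treated in [6], and linear and sublinear rates for a Dykstra-type method are given in [20]. These results all concern problems whose equations are solvable. For arbitrary convex functions, cutting plane methods need a number of evaluations of order $\log(1/\varepsilon)$ in fixed dimension [16]. Renegar [18] obtained a $\log\log(1/\varepsilon)$ dependence for real algebraic problems, but his method requires the defining polynomials as input. We know of no earlier superlinear result that covers all tame problems using only best approximations from $C$.

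Several ingredients are borrowed. Extrapolation in a fractional power of a path parameter is the power series method of Morgan, Sommese, and Wampler [15]. Related reparametrizations of central paths appear in [19] for complementarity problems and in [1] for semidefinite programs. Semismoothness of tame Lipschitz maps is due to Bolte, Daniilidis, and Lewis [2]. The use of Euler's identity to locate a minimizer goes back to Jacobson and Oksman [11], and our analytic lower bound is in the spirit of Brent, Winograd, and Wolfe [3].

Section 2 lists the facts about tame functions that we need. The two algorithms occupy Sections 3 and 4. Section 5 contains applications, and Section 6 the lower bounds.

We close this section with some conventions and a standard lemma. The Euclidean norm is written $|\cdot|$, and $\log$ has base 2. An *evaluation* is one computation of $u(y)$, together with $F(y)$ and $\Phi(y)$. Apart from evaluations, our algorithms use only exact real arithmetic and comparisons. We make no claim about their behavior in floating point arithmetic, and our constants are not explicit.

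**LEMMA 1.1.** *The function $\Phi$ is convex, and its gradient is the monotone nonexpansive map $F$. For each $y$, $u(y)$ is the best approximation to $x$ from $C\cap A^{-1}(b+F(y))$, and*
$$\|u(y)-P_K(x)\|^2\le2\Phi(y)+d(x,K)^2. \tag{1.1.1}$$

*Proof.* The function $v\mapsto\langle y,Av-b\rangle-\frac12\|v-x\|^2$ attains its maximum over $C$ at $u(y)$, with value $\Phi(y)$. This gives the best approximation property. It also shows that $\Phi$ is convex with subgradient $F(y)$ at $y$. Since $P_C$ is nonexpansive, so are $u$ and $F$, and hence $\nabla\Phi=F$. By strong concavity, the value $-\frac12d(x,K)^2$ at $v=P_K(x)$ is at most $\Phi(y)-\frac12\|u(y)-P_K(x)\|^2$. ∎

## 2. TAME FUNCTIONS

A subset of $\mathbb R^d$ is **tame** if it is globally subanalytic. Equivalently, it can be defined by a finite formula built from polynomials, analytic functions restricted to compact boxes inside their domains, inequalities, logical connectives, and quantifiers over real variables. A map is tame if its graph is. Semialgebraic sets and maps are tame. So are compositions, derivatives, limits, suprema, and infima formed from tame objects.

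A *tame family* of functions consists of the sections $g(p,\cdot)$ of one tame function $g$, and likewise for sets. A *tame family of problems* is a collection of problems, with the same $m$, whose dual functions belong to one tame family.

The next two lemmas are known. See [10] for the first, [9] for part (1) of the second, and [14, Proposition 5.2] for part (2).

**LEMMA 2.1.**

(1) *A tame map on $\mathbb R^m$ is $C^1$ outside a closed tame set of dimension less than $m$. A tame function on an interval is, apart from finitely many break points, piecewise $C^1$ and piecewise either strictly monotone or constant.*

(2) *The members of a tame family of subsets of $\mathbb R$ have a bounded number of components, whose endpoints are tame functions of the parameter.*

(3) *A tame family of nonempty sets has a tame selection.*

(4) *Dimension is additive on products of tame sets and is not increased by tame maps. A tame subset of $\mathbb R^d$ of dimension less than $d$ has a closure of measure zero.*

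**LEMMA 2.2.**

(1) *If $g:(0,1)\to\mathbb R^d$ is tame, there are integers $q\ge1$, $j\ge0$ and a map $w$, analytic at $0$, such that $g(s^q)=s^{-j}w(s)$ for small $s>0$. If $g$ is bounded, one may take $j=0$.*

(2) *For each tame family of real functions on $(0,1)$ there is a finite set $\Lambda\subset\mathbb Q$ with the following property. Each member $g$ either vanishes for small $s$, or satisfies $g(s)\sim cs^\alpha$ as $s\to0$ for some $c\ne0$ and $\alpha\in\Lambda$.*

By (1), a bounded tame function approaches its limit at $0$ at least as fast as a positive power of $s$. A positive tame function exceeds some power of $s$ near $0$, and a tame function grows at most polynomially at infinity.

We also need a case of the theorem in [2], and include its short proof.

**LEMMA 2.3.** *Let $F:\mathbb R^m\to\mathbb R^m$ be tame and nonexpansive, and $C^1$ on a tame open set $\Omega$. For each $a\in\mathbb R^m$,*
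$$|F(z)-F(a)-F'(z)(z-a)|=o(|z-a|)\qquad(z\to a,\ z\in\Omega).$$

*Proof.* Otherwise Lemma 2.1 provides $\epsilon>0$ and a tame curve $z(s)\in\Omega$, with $|z(s)-a|=s$, along which the left side is at least $\epsilon s$. The quotients $(z(s)-a)/s$ and $(F(z(s))-F(a))/s$ are bounded, so they have limits $v$ and $v'$. Differentiating the expansions of Lemma 2.2(1) gives $z'(s)\to v$ and $F'(z(s))z'(s)\to v'$. Since $\|F'\|\le1$, it follows that $F'(z(s))(z(s)-a)/s\to v'$, a contradiction. ∎

## 3. A DOUBLY EXPONENTIALLY CONVERGENT METHOD

Except in Lemma 3.2 and Theorem 3.7, $F$ denotes in this section an *arbitrary* monotone nonexpansive map of $\mathbb R^m$ into itself. For $0<\mu\le1$ let
$$G_\mu(y):=F(y)+\mu y .$$
We will follow the zeros of $G_\mu$ while squaring the parameter at each step. For tame $F$ this is possible for two reasons. A Newton-type correction works in a neighborhood whose radius is a fixed power of $\mu$, and extrapolation predicts the next zero to within any prescribed power of $\mu$.

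**LEMMA 3.1.** *The map $I-\frac\mu4G_\mu$ is a strict contraction. Its fixed point $y(\mu)$ is the only zero of $G_\mu$, and*
$$\mu|y-y(\mu)|\le|G_\mu(y)|\le2|y-y(\mu)|\qquad(y\in\mathbb R^m). \tag{3.1.1}$$
*Moreover, $\mu|y(\mu)|\le|F(0)|$, and $|y(\mu)|\le|z|$ for every zero $z$ of $F$.*

*Proof.* The map $G_\mu$ is $2$-Lipschitz and strongly monotone with constant $\mu$. This gives the contraction factor $(1-\mu^2/4)^{1/2}$ and (3.1.1). Taking $y=0$ gives the next inequality. If $F(z)=0$, monotonicity yields $\langle-\mu y(\mu),y(\mu)-z\rangle\ge0$, so $|y(\mu)|\le|z|$. ∎

**LEMMA 3.2.** *Let $F$ come from an interpolation problem, and put $D:=d(x,K)$. Then $2\mu|y(\mu)|^2\le D^2$, and $u(y(\mu))\to P_K(x)$ as $\mu\to0$. If the problem is tame, there are $c,\alpha>0$ such that*
$$\|u(y(\mu))-P_K(x)\|\le c\mu^\alpha\qquad(0<\mu\le1).$$

*Proof.* Write $u_\mu:=u(y(\mu))$ and $g(\mu):=2\Phi(y(\mu))+D^2$. By (1.1.1),
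$$\|u_\mu-P_K(x)\|^2\le g(\mu)=D^2-\|u_\mu-x\|^2-2\mu|y(\mu)|^2 .$$
This proves the first inequality. It also shows that $u_\mu$ is bounded and that $Au_\mu-b=-\mu y(\mu)\to0$. Every weak cluster point of $u_\mu$ as $\mu\to0$ therefore lies in $K$, so $\liminf\|u_\mu-x\|\ge D$. Hence $g(\mu)\to0$. In the tame case $g$ is tame and bounded, and Lemma 2.2(1) applies. ∎

Difference quotients can be misleading near points where $F$ is not differentiable. We therefore try several base points.

**DEFINITION 3.3.** A *stencil* is a tuple $W=(w_1,\dots,w_{m+2})$ of points in the unit ball of $\mathbb R^m$. For $h>0$, let $J_h(z)$ be the matrix with columns $(F(z+he_i)-F(z))/h$. Put
$$z^+:=z-(J_h(z)+\mu I)^{-1}G_\mu(z),$$
with $z^+:=z$ if the matrix is singular. For $r>0$, let $T_{\mu,r,h}(y)$ be the first of the points $(y+rw_i)^+$, $1\le i\le m+2$, at which $|G_\mu|$ is least.

Computing $T_{\mu,r,h}(y)$ takes at most $(m+2)^2$ values of $F$.

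**LEMMA 3.4.** *Let $F$ be tame. For each stencil outside a closed set of measure zero, there is an integer $N\ge2$ such that*
$$|T_{\mu,r,h}(y)-y(\mu)|\le r^{1+1/N}$$
*whenever $0<\mu\le1/N$, $0<r\le\mu^N$, $0<h\le r^N$, and $|y-y(\mu)|\le r$.*

*Proof.* Choose a closed tame set $Z$, of dimension less than $m$, outside which $F$ is $C^1$. Exclude the stencils for which there are $y\in\mathbb R^m$ and $r>0$ with $y+rw_i\in Z$ for all $i$. They lie in the image of $\mathbb R^m\times(0,\infty)\times Z^{m+2}$ under $(y,r,(z_i))\mapsto((z_i-y)/r)$. This image has dimension at most
$$m+1+(m+2)(m-1)=m(m+2)-1,$$
so its closure has measure zero. Fix any other stencil, and define the tame function
$$e(\mu,r,h):=\sup_{|y-y(\mu)|\le r}\min\{1,|T_{\mu,r,h}(y)-y(\mu)|\}.$$
The limit $e_0(\mu,r):=\lim_{h\to0}e(\mu,r,h)$ exists and is tame. We claim that
$$e_0(\mu,r)=o(r)\quad(r\to0)\qquad\text{for each fixed }\mu. \tag{3.4.1}$$

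Fix $\mu$ and $r$. By compactness of the ball $|y-y(\mu)|\le r$, there is a compact set $Q$, disjoint from $Z$, which contains at least one point $y+rw_i$ for each $y$ in that ball. We may take $Q$ within distance $2r$ of $y(\mu)$. On $Q$ we have $J_h\to F'$ uniformly, and monotonicity gives $\|(F'+\mu I)^{-1}\|\le1/\mu$. Thus, uniformly for $z\in Q$,
$$z^+-y(\mu)\to-(F'(z)+\mu I)^{-1}\big[F(z)-F(y(\mu))-F'(z)(z-y(\mu))\big].$$
By (3.1.1), selecting the candidate with the least residual loses at most a factor $2/\mu$ in distance to $y(\mu)$. Hence
$$e_0(\mu,r)\le\frac2{\mu^2}\sup_{z\notin Z,\ |z-y(\mu)|\le2r}|F(z)-F(y(\mu))-F'(z)(z-y(\mu))|,$$
and Lemma 2.3 gives (3.4.1).

It remains to make this uniform in $\mu$. By Lemma 2.2(2), only finitely many exponents occur in the family $e_0(\mu,\cdot)$. By (3.4.1), all that occur exceed $1$. So there are a rational $\beta>0$ and a positive tame function $r_0$ such that
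$$e_0(\mu,r)<r^{1+\beta}\qquad(0<r<r_0(\mu)).$$
There is then a positive tame function $h_0$ such that
$$e(\mu,r,h)<r^{1+\beta}\qquad(0<r<r_0(\mu),\ 0<h<h_0(\mu,r)).$$
Set $h_0(\mu,r):=1$ for other $r$, and apply Lemma 2.2(2) to the family $h_0(\mu,\cdot)$. We obtain an integer $N_1$ and a positive tame function $r_1\le r_0$ with $h_0(\mu,r)>r^{N_1}$ for $0<r<r_1(\mu)$. Finally, Lemma 2.2(1) gives $N_2$ such that $r_1(\mu)>\mu^{N_2}$ for small $\mu$. Any sufficiently large $N\ge\max\{N_1,N_2,1/\beta\}$ has the stated property. ∎

The algorithm does not know $N$, a suitable stencil, or the denominator in the expansion of $y(\mu)$. It finds adequate values by trial, using (3.1.1) to check its progress. Fix once and for all a sequence $(q_n,W_n)_{n\ge2}$ in which every pair consisting of a positive integer and a stencil with rational coordinates occurs infinitely often.

**ALGORITHM 3.5.** Begin with $n=2$.

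(1) *Start.* Let $q=q_n$, $W=W_n$, $t=n^{-5}$, and $\mu_j=(jt)^q$ for $1\le j\le2n$. For each $j$, iterate $I-\frac{\mu_j}4G_{\mu_j}$ from $0$ until a point $v_j$ is reached with
$$|G_{\mu_j}(v_j)|\le\mu_jt^{2n}. \tag{3.5.1}$$

(2) *Record.* Take $v_1$ as the next iterate $y_k$. Put $t_k:=t$ and $\nu_k:=\mu_1$.

(3) *Predict.* Let $p$ be the $\mathbb R^m$-valued polynomial of degree less than $2n$ with $p(jt)=\mu_jv_j$ for all $j$. Put $\mu_j':=(jt^2)^q$ and $v_j':=p(jt^2)/\mu_j'$.

(4) *Correct.* For each $j$, and successively for $r=t^n,t^{n+1},\dots,t^{5n-1}$, replace $v_j'$ by $T_{\mu_j',r,r^n}(v_j')$.

(5) *Test.* If $|G_{\mu_j'}(v_j')|\le\mu_j't^{4n}$ for all $j$, replace $(t,\mu_j,v_j)$ by $(t^2,\mu_j',v_j')$ and go to (2). Otherwise increase $n$ by one and go to (1).

Step (1) terminates by Lemma 3.1, and (3.5.1) holds whenever step (2) is entered. Either $n\to\infty$, or $t$ is eventually squared at every pass. Thus in all cases
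$$t_k\to0,\qquad \nu_k\le t_k,\qquad |y_k-y(\nu_k)|\le t_k. \tag{3.5.2}$$

**THEOREM 3.6.** *Let $F$ be tame, monotone, and nonexpansive.*

(1) *Algorithm 3.5 performs step (1) only finitely often. Consequently, the numbers of values of $F$ and of arithmetic operations per iterate are bounded, and $t_k\le\lambda^{2^k}$ for some $\lambda\in(0,1)$.*

(2) *If $F$ has a zero, and $\bar y$ is its zero of least norm, then $|y_k-\bar y|\le\gamma\lambda^{2^k}$ for some $\gamma>0$ and $\lambda\in(0,1)$.*

*Proof.* The map $\mu\mapsto\mu y(\mu)$ is tame and bounded. Choose $q$ so that $w(s):=s^qy(s^q)$ extends analytically to $s=0$. By Cauchy's estimates, there are $M,a>0$ such that
$$|w^{(d)}(s)|\le M\,d!\,a^{-d}\qquad(0\le s\le a,\ d\ge0).$$
Choose a rational stencil $W$ and an integer $N$ as in Lemma 3.4. We show that if $(q_n,W_n)=(q,W)$ and $n$ is sufficiently large, then the test in step (5) never fails. Since such indices $n$ exist, this proves (1).

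Suppose that (3.5.1) holds with $t\le n^{-5}$. By (3.1.1),
$$|\mu_jv_j-w(jt)|\le t^{2n}.$$
On $[0,t]$, the absolute values of the Lagrange polynomials for the nodes $t,2t,\dots,2nt$ are largest at $0$, where their sum is $\sum_{j=1}^{2n}\binom{2n}j<4^n$. For large $n$ all nodes lie in $[0,a]$. The interpolation remainder formula then gives
$$|p(s)-w(s)|\le\big(4^n+M(2n)!\,a^{-2n}\big)t^{2n}\le(cn)^{2n}t^{2n}\qquad(0\le s\le t),$$
with $c$ independent of $n$ and $t$.

Now $jt^2\le t$ and $t^{2q}\le\mu_j'\le t$. If $n\ge4q$ and $n\ge c^4$, the predicted points therefore satisfy
$$|v_j'-y(\mu_j')|\le(cn)^{2n}t^{2n-2q}\le(c^2n^{-1/2})^n\,t^n\le t^n. \tag{3.6.1}$$

Assume also that $n\ge2qN$. For $r=t^i$ with $i\ge n$, we have
$$\mu_j'\le1/N,\qquad r\le(\mu_j')^N,\qquad r^n\le r^N,\qquad r^{1+1/N}\le t^{i+1}.$$
By Lemma 3.4, the correction with $r=t^i$ turns an error of at most $t^i$ into one of at most $t^{i+1}$. Starting from (3.6.1), step (4) thus ends with $|v_j'-y(\mu_j')|\le t^{5n}$. Consequently
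$$|G_{\mu_j'}(v_j')|\le2t^{5n}\le t^{2q}t^{4n}\le\mu_j't^{4n},$$
and the test is passed.

If $F$ has a zero, the tame curve $y(\mu)$ is bounded by Lemma 3.1. It therefore converges at a rate $O(\mu^\alpha)$ for some $\alpha>0$. Its limit is a zero of $F$, and has least norm by Lemma 3.1. Statement (2) now follows from (1) and (3.5.2). ∎

We can now prove our first main result.

**THEOREM 3.7.** *Let $K\ne\emptyset$, apply Algorithm 3.5 to $F(y)=AP_C(x+A^*y)-b$, and put $x_k:=P_C(x+A^*y_k)$.*

(1) *For every closed convex set $C$, $\|x_k-P_K(x)\|\to0$.*

(2) *If the problem is tame, the work per iterate is bounded, and there are $\gamma>0$ and $\lambda\in(0,1)$ such that*
$$|Ax_k-b|\le\|x_k-P_K(x)\|\le\gamma\lambda^{2^k}\qquad\text{for all }k.$$
*In particular, accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations and arithmetic operations. The constants depend on the problem.*

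*Proof.* Since $u$ is nonexpansive, (3.5.2) gives
$$\|x_k-P_K(x)\|\le t_k+\|u(y(\nu_k))-P_K(x)\|.$$
Lemma 3.2 now yields (1). If $\Phi$ is tame, so is $F=\nabla\Phi$, and the right side is at most $t_k+ct_k^\alpha$. Apply Theorem 3.6(1). ∎

*Remarks.* (1) The enumeration of stencils serves only to make the algorithm deterministic. By Lemma 3.4, one stencil drawn uniformly at random at the outset works with probability one.

(2) The expansion used above has the form $y(s^q)=\pi(1/s)+O(s)$, where $\pi$ is an $\mathbb R^m$-valued polynomial. Hence, for every tame problem,
$$P_K(x)=\lim_{\tau\to\infty}P_C\big(x+A^*\pi(\tau)\big).$$
Thus a description of $P_K(x)$ by $P_C$ and finitely many parameters survives the failure of the strong property CHIP. The perturbation formula of [5] corresponds to a constant polynomial.

## 4. A BOUND INDEPENDENT OF THE DATA

Theorem 3.7 does not say when rapid convergence begins, and this might be very late for nearly degenerate data. We now give a bound that holds over a whole tame family. The key fact is that a tame convex function of one variable is close to a power function on each side of its minimizer, except near a bounded number of scales.

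If $f:\mathbb R\to\mathbb R$ is differentiable and strictly convex with minimizer $t^*$, put
$$\phi_\pm(s):=f(t^*\pm s)-f(t^*),\qquad \pi_\pm(s):=\frac{s\phi_\pm'(s)}{\phi_\pm(s)}\qquad(s>0).$$
Convexity gives $\pi_\pm\ge1$.

**LEMMA 4.1.** *For each tame family of such functions there is an integer $N\ge5$ with the following property. To each member $f$ corresponds a set $S\subset(0,\infty)$ of at most $N$ points such that*
$$\pi_\pm(s)\le N\qquad\text{and}\qquad|s\pi_\pm'(s)|\le M^{-1/N}$$
*whenever $M\ge N$ and $[s/M,sM]\cap S=\emptyset$.*

*Proof.* We treat each sign separately and omit it. Let $S$ consist of the points that have no neighborhood on which $\pi$ is $C^1$ and each of $\pi(s)$ and $s\pi'(s)$ is strictly monotone or constant. These sets form a tame family. By Lemma 2.1, their cardinalities are bounded.

There is a number $P$ such that no member satisfies $\pi\ge P$ throughout an interval $[s,2s]$. Otherwise
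$$\tau\mapsto\inf\{\phi(2s)/\phi(s)\mid f\text{ is a member},\ s>0,\ \pi\ge\tau\text{ on }[s,2s]\}$$
would be a finite tame function bounded below by $2^\tau$, contrary to Lemma 2.2(1). If $[s/2,2s]$ misses $S$, then $\pi\ge\pi(s)$ on $[s/2,s]$ or on $[s,2s]$. Hence $\pi(s)<P$.

Now let $M\ge4$, and suppose that $[s/M,sM]$ misses $S$. Then $1\le\pi\le P$ on $[2s/M,sM/2]$. On this interval $\sigma\pi'(\sigma)$ is monotone and has constant sign, so its modulus is at least $|s\pi'(s)|$ on one side of $s$. Integrating over that side with respect to $d\sigma/\sigma$ gives
$$|s\pi'(s)|\le P/\ln(M/2).$$
The supremum of the left side, over all members and all such $s$, is thus a tame function of $M$ that tends to zero. By Lemma 2.2(1), it is eventually bounded by a negative power of $M$. ∎

In the next algorithm $0<\delta\le1/32$, and $f$ is differentiable and $\delta$-strongly convex, with $|t^*|\le1/\delta$. We have access to approximations $\tilde f(t)$ and $\tilde f'(t)$ of $f(t)$ and $f'(t)$, with errors at most $\delta^9$.

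**ALGORITHM 4.2.** Begin with $I=[-1/\delta,1/\delta]$ and $\sigma=1$. While $I=[a,a']$ has length $\ell>\delta^3$, perform the following pass.

(1) With $t_i=a'+i\ell$, solve the linear system
$$(t_i-\theta)\tilde f'(t_i)=\alpha\tilde f(t_i)+\beta\qquad(i=1,2,3) \tag{4.2.1}$$
for $(\theta,\alpha,\beta)$, and take $\theta$ as a candidate. Obtain a second candidate from the points $a-i\ell$. As a third, take the abscissa where the approximate tangent lines at $a-\ell$ and $a'+\ell$ meet. Omit any candidate whose system is singular.

(2) Compute $\tilde f'$ at the midpoint of $I$ and, for each candidate $\theta$, at those of the points $\theta\pm2^{-\sigma-1}\ell$ that lie in $I$. If one of these values has modulus at most $\delta^9$, return that point. Otherwise use the signs to replace $I$ by the subinterval, cut out by these points, that contains $t^*$.

(3) If the new length is at most $2^{-\sigma}\ell$, call the pass a *success* and double $\sigma$. Otherwise halve $\sigma$.

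When the loop ends, return the midpoint of $I$.

A pass with $\sigma=1$ that reaches step (3) always succeeds, so $\sigma\ge1$ throughout. The numbers $2^{-\sigma}$ can be produced by squaring and stored.

**LEMMA 4.3.** *Algorithm 4.2 samples only in $[-7/\delta,7/\delta]$ and returns a point within $\delta^3$ of $t^*$. On a tame family it makes at most $c\log\log(1/\delta)$ passes, where $c$ depends only on the family.*

*Proof.* If step (2) returns a point, then $|f'|\le2\delta^9$ there, and its distance from $t^*$ is at most $2\delta^8$. Otherwise all the signs used are correct. This proves the first assertion. In the rest of the proof, constants depend only on the family.

Put $L:=\log(1/\delta)$ and $z:=\log(1/\ell)$, so that $z\in[-L-1,3L]$ at the start of each pass. With $S$ and $N$ from Lemma 4.1, let $d(z)$ be the distance from $z$ to
$$\{\log(1/s)\mid s\in S\}\cup\{3L\}.$$
Put $\eta:=2^{-d(z)/N}$. Since $d(z)\le5L$, we have $\delta\le\eta$. We first show that, if $d(z)$ exceeds a suitable constant, then
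$$|\theta-t^*|=O(\ell\sqrt\eta)\quad\text{for at least one candidate }\theta. \tag{4.3.1}$$

Let $p_\pm:=\pi_\pm(\ell)\in[1,N]$ and $c_\pm:=\phi_\pm(\ell)$. Lemma 4.1, with $M=2^{d(z)-3}$, gives $\pi_\pm=p_\pm+O(\eta)$ on $[\ell,4\ell]$. Consider the right side, and write $p=p_+$ and $s_i=(t_i-t^*)/\ell$. Then $s_1\in[1,2]$ and $s_{i+1}=s_i+1$. Integrating the relation $(\ln\phi_+)'=\pi_+/s$, we obtain
$$\xi_i:=\frac{\tilde f(t_i)-f(t^*)}{c_+}=s_i^p+O(\eta),\qquad
\xi_i':=\frac{\ell\tilde f'(t_i)}{c_+}=ps_i^{p-1}+O(\eta). \tag{4.3.2}$$
The sampling errors contribute at most $\delta$ here, because $c_+\ge\delta\ell^2/2$ and $\ell>\delta^3$.

With $\vartheta:=(\theta-t^*)/\ell$, the system (4.2.1) is equivalent to
$$\vartheta\xi_i'+(\alpha-p)\xi_i+\beta'=s_i\xi_i'-p\xi_i=O(\eta)\qquad(i=1,2,3),$$
where $\beta'$ is a new unknown. Consider the three functions
$$1,\qquad s^p,\qquad \frac{s^{p-1}-1}{p-1},$$
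the last being $\ln s$ when $p=1$. A nontrivial linear combination has at most two positive zeros, since its derivative is $s^{p-2}$ times an affine function. By compactness in $(p,s_1)$, the determinant with rows $(ps_i^{p-1},s_i^p,1)$ therefore has modulus at least a constant times $p-1$. If $p_+-1\ge\sqrt\eta$, Cramer's rule gives $\vartheta=O(\sqrt\eta)$. The same argument applies on the left if $p_--1\ge\sqrt\eta$.

In the remaining case, $p_\pm=1+O(\sqrt\eta)$. By (4.3.2) and its counterpart on the left, the two approximate tangent lines take at $t^*+\ell\vartheta$ the values
$$f(t^*)+c_\pm\big[\pm(1+O(\sqrt\eta))\vartheta+O(\sqrt\eta)\big].$$
They meet at $\vartheta=O(\sqrt\eta)$, whatever the ratio $c_+/c_-$. This proves (4.3.1).

Put $\rho(z):=1+d(z)$. A pass succeeds if some candidate is within less than $2^{-\sigma-1}\ell$ of $t^*$. Since $\sigma\ge1$, (4.3.1) yields a constant $\kappa\in(0,1)$ such that
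$$\text{a pass succeeds whenever }\sigma\le\kappa\rho(z). \tag{4.3.3}$$

We count the passes other than the last. The variable $z$ increases, $\rho$ is $1$-Lipschitz, and
$$J:=\int_{-L-1}^{3L}\frac{dz}{\rho(z)}\le2(N+1)\ln(1+5L).$$
A success with $\sigma>\kappa\rho(z)/4$ moves $z$ across an interval that contributes at least $\ln(1+\kappa/4)$ to $J$. There are thus $O(\log L)$ successes of this kind.

To count the other successes, let
$$U:=\max\{0,\ \log(\kappa\rho(z)/(2\sigma))\},$$
and imagine that each pass updates $\sigma$ before $z$. Initially $U=O(\log L)$. By (4.3.3), halving $\sigma$ after a failure leaves $U=0$. Doubling $\sigma$ never increases $U$, and lowers it by $1$ if $\sigma\le\kappa\rho(z)/4$. The changes in $z$ increase $U$ by at most $J/\ln2$ in total. Hence there are $O(\log L)$ remaining successes. Finally, failures cannot outnumber successes, because $\sigma\ge1$. ∎

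Partial minimization preserves both convexity and tameness, so we can treat one coordinate at a time.

**PROPOSITION 4.4.** *For each $m$ there is a procedure $S_m(\delta)$, $0<\delta\le1/32$, with the following property. Let $\Psi$ belong to a tame family of functions on $\mathbb R^m$. Suppose that $\Psi$ is $\delta$-strongly convex, has a $2$-Lipschitz gradient, and has a minimizer of norm at most $1/\delta$. Then $S_m(\delta)$ locates the minimizer to within $\delta$ from at most $c(\log\log(1/\delta))^m$ values of $(\Psi,\nabla\Psi)$, where $c$ depends only on the family.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. For $t\in\mathbb R$, let $\zeta(t)\in\mathbb R^{m-1}$ minimize $\Psi(t,\cdot)$, and put $f(t):=\Psi(t,\zeta(t))$. Then $f$ is $\delta$-strongly convex, and
$$f'(t)=\partial_1\Psi(t,\zeta(t)),\qquad |\zeta(t)-\zeta(t')|\le2|t-t'|/\delta .$$
As $\Psi$ ranges over the differentiable strongly convex members of the family, the functions $f$ form a tame family. So do the functions $\Psi(t,\cdot)$.

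For $|t|\le7/\delta$ we have $|\zeta(t)|\le1/\delta+16/\delta^2\le\delta^{-10}$. Thus $S_{m-1}(\delta^{10})$ applies to $\Psi(t,\cdot)$ and returns a point $\tilde\zeta(t)$ within $\delta^{10}$ of $\zeta(t)$. One further evaluation at $(t,\tilde\zeta(t))$ gives $f(t)$ with error at most $\delta^{20}$, and $f'(t)$ with error at most $2\delta^{10}\le\delta^9$.

Run Algorithm 4.2 with these approximations. If it returns $t$, let $S_m(\delta)$ return $(t,\tilde\zeta(t))$. The error is at most $\delta^3+2\delta^2+\delta^{10}\le\delta$. The count follows from Lemma 4.3 and the induction hypothesis. ∎

Our second main result follows.

**THEOREM 4.5.** *For every tame family of problems there is a constant $c$ with the following property. Let $0<\varepsilon\le1/4$ and $\delta:=\varepsilon^2/2$. For any member with $\|A\|\le1$ and $d(x,K)\le1$, the procedure $S_m(\delta)$, applied to $\Phi+\frac\delta2|\cdot|^2$, uses at most*
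$$c\,(\log\log(1/\varepsilon))^m$$
*evaluations and returns a point $y$ with*
$$|AP_C(x+A^*y)-b|\le\varepsilon .$$
*In particular, $P_C(x+A^*y)$ is exactly the best approximation to $x$ from $C\cap A^{-1}(b')$ for some $b'$ with $|b'-b|\le\varepsilon$.*

*Proof.* The functions $\Phi+\frac\delta2|\cdot|^2$ lie in a tame family, with $\delta$ as an additional parameter. By Lemma 3.2, the minimizer $y(\delta)$ satisfies $|y(\delta)|\le1/\varepsilon\le1/\delta$. Proposition 4.4 gives the count, and
$$|F(y)|\le|F(y(\delta))|+\delta=\delta|y(\delta)|+\delta\le\varepsilon .$$
The last statement is part of Lemma 1.1. ∎

*Remarks.* (1) The procedure uses no description of the family. If only a bound $d(x,K)\le R$ is known, scaling gives the residual $R\varepsilon$ with a count of the same form.

(2) Theorem 6.1 shows that the exponent $m$ cannot be lowered when $m=1$. We do not know the best exponent for $m\ge2$.

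## 5. APPLICATIONS OF THEOREMS 3.7 AND 4.5

To apply these theorems, one has only to check tameness. Call a function on a compact interval *piecewise analytic* if the interval has a finite partition such that, inside each piece, the function agrees with one that is analytic on a neighborhood of the closed piece.

**PROPOSITION 5.1.** *The problem is tame, for every $b\in A(C)$, in each of the following cases.*

(1) *$X$ is finite-dimensional and $C$ is tame. For fixed $C$ and $m$, all these problems form one tame family.*

(2) *$X=L_2(I)$ for a compact interval $I$,*
$$C=\{v\mid l\le v\le r\text{ a.e.}\},\qquad Av=(\langle v,a_i\rangle)_{i=1}^m,$$
*and $x,l,r,a_1,\dots,a_m$ are piecewise analytic. The values $l=-\infty$ and $r=+\infty$ are allowed on entire pieces. For fixed $m$, the problems whose data are piecewise polynomials of bounded degree, with a bounded number of pieces, form one tame family.*

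*Proof.* Case (1) follows from the formula
$$\Phi(y)=\max_{v\in C}\big\{\langle y,Av-b\rangle-\tfrac12\|v-x\|^2\big\}.$$

In case (2), put $\zeta:=\sum y_ia_i$. Then $u(y)$ is the pointwise truncation of $x+\zeta$ to $[l,r]$, and
$$\Phi(y)=\int_I\big[\zeta u(y)-\tfrac12(u(y)-x)^2\big]-\langle y,b\rangle .$$
On each piece of a common partition, consider the sets where $x+\zeta$ lies below, between, and above the bounds. They form tame families in $y$. By Lemma 2.1(2), they consist of boundedly many intervals and points, with tame endpoints. On each such interval the integrand is a polynomial in $y$ whose coefficients are fixed analytic functions. These have analytic antiderivatives, so the integral is tame in $y$.

For piecewise polynomial data the same argument works with the coefficients and knots as further parameters. ∎

Case (1) includes the cone of positive semidefinite matrices, products of second-order cones, and all other closed convex semialgebraic sets. In case (2), take $x=0$ and let the $a_i$ be B-splines. This gives interpolation with least $L_2$ norm of the $k$th derivative, subject to sign conditions or bounds on that derivative (cf. [13]).

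**EXAMPLE 5.2.** Consider Example 5.1 of [5], in which $X=L_2[0,3]$, $C=\{0\le v\le10\}$, and $a_1,a_2$ are the hat functions centered at $1$ and $2$. Let $x=0$ and
$$b=(\alpha,\ 5-\alpha+2\sqrt{5\alpha}),\qquad0<\alpha<5.$$
By determining the boundary of $A(C)$ and the set $C_b$, it is shown there that $P_K(0)$ is $10$ times the characteristic function of $[2-\sqrt{\alpha/5},3]$.

Every $u(y)$ is continuous, so the dual equation has no solution. It follows that any iteration $y_{k+1}=y_k-\tau_kF(y_k)$ with bounded steps $\tau_k$ satisfies
$$\sum_k\|u(y_k)-P_K(0)\|=\infty .$$
Indeed, if this sum were finite, then $\sum|F(y_k)|$ would be finite and $y_k$ would converge to a zero of $F$. The descent method of [5] is an iteration of this kind.

The problem is tame, however. Algorithm 3.5 therefore reaches accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ truncations, with no knowledge of $A(C)$ or $C_b$.

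Since Theorem 3.6 does not require $F$ to be a gradient, it also applies to linear objectives.

**COROLLARY 5.3.** *Let $X$ be finite-dimensional, let $C$ be tame, and let $g\in X$. Suppose that the problem of minimizing $\langle g,\cdot\rangle$ over $K$ has a Karush–Kuhn–Tucker point. That is, suppose $-g=n+A^*v$, where $n$ is normal to $C$ at some $z\in K$. Put $H:=A^{-1}(b)$ and apply Algorithm 3.5 to*
$$\hat F(y):=P_C(y)-P_H(2P_C(y)-y-g)\qquad(y\in X).$$
*Then the work per iterate is bounded, and $\|P_C(y_k)-\bar z\|\le\gamma\lambda^{2^k}$ for some minimizer $\bar z$, some $\gamma>0$, and some $\lambda\in(0,1)$.*

*Proof.* The map $\hat F$ is the Douglas–Rachford residual [12], and it is tame. The map $I-2\hat F$ is the composition of the nonexpansive maps $2P_H(\cdot-g)-I$ and $2P_C-I$. Hence $\hat F$ is monotone and nonexpansive. Direct substitution gives $\hat F(z+n)=0$.

Conversely, let $\hat F(\bar y)=0$ and $\bar z:=P_C(\bar y)$. Then $\bar z\in K$, the vector $\bar y-\bar z$ is normal to $C$ at $\bar z$, and $\bar z-\bar y-g$ is normal to $H$. Thus $-g$ is normal to $K$ at $\bar z$, and $\bar z$ is a minimizer. Now apply Theorem 3.6. ∎

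## 6. LOWER BOUNDS FOR DUAL METHODS

By a *dual method* we mean any deterministic rule that chooses points $y^1,y^2,\dots$, where $y^{k+1}$ depends only on $A$, $b$, $x$, and $u(y^1),\dots,u(y^k)$. No limit is placed on its memory or arithmetic. Here $k$ counts individual evaluations. The bounds below concern the residual $|F(y^k)|$, which is itself a lower bound for $\|u(y^k)-P_K(x)\|$.

**THEOREM 6.1.** *For every dual method there are problems with $X=\mathbb R^2$, $m=1$, and $b\in\operatorname{int}A(C)$ as follows.*

(1) *There is a problem for which $|F(y^k)|\ge\lambda_0^k$ for all $k$, where $\lambda_0>0$ is an absolute constant.*

(2) *For each $\rho>1$ there are a tame problem and a constant $c$ for which $|F(y^k)|\ge2^{-c\rho^k}$ for all $k$.*

*Proof.* Call $g\in C^1[-1,1]$ *admissible* if $g(0)=0$, $|g'|\le1/2$, and $g'$ is nonexpansive. For such $g$, let $h(v):=1+v^2+g(v)$ and
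$$C:=\{(v,w)\mid|v|\le1,\ w\ge h(v)\},\qquad A(v,w):=v,\qquad b=0,\qquad x=0 .$$
Then $1/2\le h\le5/2$, $|h'|\le5/2$, and $1\le h''\le3$ almost everywhere. In particular, $C$ is closed and convex.

The function $\psi(v):=v+h(v)h'(v)$ satisfies $\psi(0)=g'(0)$ and $1\le\psi'\le15$ almost everywhere. We have $u(y)=(v,h(v))$ and $F(y)=v$, where $v$ solves $\psi(v)=y$, or is the appropriate endpoint if there is no solution. Therefore
$$|F(y)|\ge\min\{1,\ |y-g'(0)|/15\}. \tag{6.1.1}$$
Moreover, $u(y)$ is unchanged if $g$ is replaced by an admissible function with the same value and derivative at $v$.

We construct $g$ while the method runs, starting from $g_0=0$. Suppose that $g_k$ is consistent with the first $k$ answers, whose abscissas $v_1,\dots,v_k$ are nonzero. We will choose a function $\Delta_k$ with
$$\Delta_k(0)=0,\qquad\Delta_k'(0)=\eta_k\in(0,1],\qquad\Delta_k(v_i)=\Delta_k'(v_i)=0\quad(i\le k).$$
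Let $g_{k+1}$ be one of $g_k$ and $g_k+\Delta_k$ for which $|y^{k+1}-g_{k+1}'(0)|\ge\eta_k/2$, and answer the next query according to $g_{k+1}$. By (6.1.1),
$$|v_{k+1}|\ge\eta_k/30. \tag{6.1.2}$$
In both constructions below, every subseries of $\sum\Delta_k$ converges in $C^1$ to an admissible function. Thus $g:=\lim g_k$ defines a single problem consistent with all the answers.

(1) Fix $\chi\in C^2(\mathbb R)$ with $\chi(v)=v$ for $|v|\le1/2$ and $\chi(v)=0$ for $|v|\ge1$. Choose $\kappa\in(0,1]$ with $\kappa|\chi'|\le1/4$ and $\kappa|\chi''|\le1$. Put
$$r_k:=(\kappa/30)^k,\qquad\Delta_k(v):=\kappa r_k^2\chi(v/r_k).$$
Then $\eta_k=\kappa r_k$. By induction, (6.1.2) gives $|v_i|\ge r_i\ge r_k$ for $i\le k$, so $\Delta_k$ has the required zeros. The functions $\Delta_k''$ are bounded by $1$ and have disjoint supports, and $\sum\|\Delta_k'\|_\infty\le1/2$. This proves admissibility, and (1) holds with $\lambda_0=\kappa/30$.

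(2) Choose an odd integer $q$ so large that
$$1+\frac2q\cdot\frac\rho{\rho-1}<\rho. \tag{6.1.3}$$
Put $\tau_i:=v_i^{1/q}$, $d_k:=\min\{1,|v_1|,\dots,|v_k|\}$, and $Q_k(\tau):=\prod_{i\le k}(\tau-\tau_i)^2$. Let $R_k$ be the Taylor polynomial of degree $q-1$ of $1/Q_k$ at $0$. Then $E_k:=Q_kR_k=1+O(\tau^q)$.

On the complex circle $|\tau|=d_k^{1/q}/2$ we have $|Q_k|\ge4^{-k}\prod\tau_i^2$. On the disk $|\tau|\le2$ we have $|Q_k|\le9^k$. Cauchy's estimates for the coefficients of $R_k$ therefore give
$$|E_k(\tau)|\le q4^q\,36^k\,d_k^{-1}\prod_{i\le k}|v_i|^{-2/q}\qquad(|\tau|\le2).$$
For a small $\kappa>0$, depending only on $q$, set
$$\eta_k:=\kappa\,72^{-k}d_k\prod_{i\le k}|v_i|^{2/q},\qquad\Delta_k(v):=\eta_k\,vE_k(v^{1/q}).$$
These functions have the required values and derivatives.

Every subseries of $\sum\eta_kE_k$ converges uniformly on $|\tau|\le2$. Its sum has the form $E(\tau)=e_0+\sum_{j\ge q}e_j\tau^j$, with $|e_j|\le2\kappa q4^q2^{-j}$. The corresponding subseries of $\sum\Delta_k$ converges in $C^1$ to $vE(v^{1/q})$. With $\tau=v^{1/q}$, the first two derivatives of this function are
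$$e_0+\sum_{j\ge q}e_j\Big(1+\frac jq\Big)\tau^j
\qquad\text{and}\qquad
\sum_{j\ge q}e_j\Big(1+\frac jq\Big)\frac jq\,\tau^{j-q}.$$
Hence it is admissible when $\kappa$ is small. It is also tame, since $E$ is analytic near $[-1,1]$. The limiting problem is therefore tame by Proposition 5.1(1).

Finally, let $\ell_k:=\log(1/|v_k|)$ and $\ell_0:=0$. By (6.1.2),
$$\ell_{k+1}\le\max_{i\le k}\ell_i+\frac2q\sum_{i\le k}\ell_i+k\log72+\log(30/\kappa).$$
In view of (6.1.3), induction gives $\ell_k\le c\rho^k$ for a sufficiently large $c$. ∎

Part (1) shows that tameness cannot simply be omitted from Theorem 3.7(2). Part (2) shows that the order $\log\log(1/\varepsilon)$ is optimal for dual methods on tame problems. Since $\rho$ may be taken arbitrarily close to $1$, it also shows that the constant in that theorem must depend on the problem.

## REFERENCES

1. S. Basu and A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, *Adv. in Appl. Math.* **156** (2024), 102670.
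2. J. Bolte, A. Daniilidis, and A. Lewis, Tame functions are semismooth, *Math. Program.* **117** (2009), 5–19.
3. R. Brent, S. Winograd, and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* **20** (1973), 327–341.
4. V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, *Math. Oper. Res.* **49** (2024), 1678–1709.
5. F. Deutsch, W. Li, and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* **90** (1997), 385–414.
6. C. Ding, F. Feng, and X. Li, Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551, 2026.
7. A. L. Dontchev, H. Qi, and L. Qi, Convergence of Newton's method for convex best interpolation, *Numer. Math.* **87** (2001), 435–456.
8. A. L. Dontchev, H. Qi, L. Qi, and H. Yin, A Newton method for shape-preserving spline interpolation, *SIAM J. Optim.* **13** (2002), 588–602.
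9. L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* **15** (1986), 189–193.
10. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.
11. D. H. Jacobson and W. Oksman, An algorithm that minimizes homogeneous functions of $N$ variables in $N+2$ iterations and rapidly minimizes general functions, *J. Math. Anal. Appl.* **38** (1972), 535–552.
12. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* **16** (1979), 964–979.
13. C. Micchelli, P. Smith, J. Swetits, and J. Ward, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.
14. C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic* **68** (1994), 79–94.
15. A. P. Morgan, A. J. Sommese, and C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.* **63** (1992), 391–409.
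16. A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
17. H. Qi and D. Sun, A quadratically convergent Newton method for computing the nearest correlation matrix, *SIAM J. Matrix Anal. Appl.* **28** (2006), 360–385.
18. J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.* **21** (1992), 1008–1025.
19. J. Stoer, M. Wechs, and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.* **23** (1998), 832–862.
20. X. Wang and T. K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, *SIAM J. Optim.* **34** (2024), 563–589.
21. N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, *Computing Suppl.* **15** (2001), 239–249.
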